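# Exact PMU Placement Conditions for Model-Free Tensor Completion of Power Flow Data

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper asks when model-free tensor completion recovers the voltage angles of a distribution network if the state tensor is generated by the power flow equations rather than by random factors. We consider linearized multi-phase feeders, radial or meshed, with generic line admittances. One area has phasor measurement units (PMUs), and the others have only smart meters. We show that a decomposition with independent temporal factors must be complex and must consist of eigenvectors of the network. For every state tensor with such a decomposition, we determine exactly which PMU placements give a unique minimum-rank completion. If some eigenvector is not excited, one measured phase anywhere is enough. If all are excited, as they are under unrestricted loads, the condition is that three phases be measured and that every end block of the network be covered. Recovery is stable under noise and linearization error. With real factors and unrestricted loads, a constant fraction of all phases must be measured on every feeder of bounded degree.

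## I. Introduction

Distribution system state estimation must infer voltage angles that are seldom measured, often without a reliable network model. Tensor completion offers a way to do so. The data are arranged in a Phase × Measurement × Time array, and the missing entries are filled in by a low-rank canonical polyadic decomposition (CPD).

This approach was proposed in [2] and extended to multiple areas by Liu, Zamzam, and Bernstein [1], who point out that phasor measurements may be confined to one area. Both papers build on the regular sampling results of [3]. The authors of [4] gave sufficient conditions for fiber sampling when one factor has full column rank; [5] and [6] treated general and random patterns for generic factors; and [7], [8] brought network physics into the completion problem. Also, [9] recovered angles from smart meter data by imposing the symmetries of the power flow Jacobian.

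The low rank of the state tensor is motivated in [1] by the power flow model and its linear approximations. The identifiability guarantee, however, assumes real factors drawn from an absolutely continuous distribution, and the resulting conditions do not involve the feeder topology. This leaves a natural question. *If the data do obey the power flow model, does rank minimization find the true angles, and where must the PMUs be?*

The contributions of this paper are: (a) a description of all state tensors whose temporal factor has full column rank, which shows that the random-factor assumption fails for them; (b) necessary and sufficient PMU placement conditions for every such tensor, with a stability guarantee; and (c) impossibility results for real factors and for loads driven by a few generic profiles. To our knowledge, these are the first exact conditions for model-free CPD completion of power flow data.

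Several ingredients are borrowed. Reducing CPD uniqueness to a search for rank-one matrices in a subspace is standard [4], [10]. Admittance eigenvectors serve as a Fourier basis in [11]. Lemma 3 is a multi-phase counterpart of the genericity results for graph Laplacians in [12]. The commutator in Proposition 3 adapts an idea of Strassen [13].

Section II recalls tensor notation, and Section III states the model. Section IV gives the identifiability conditions, and Section V treats stability and limits. Section VI contains examples, and Section VII concludes. Proofs are in the appendices.

## II. Tensor Preliminaries

We write $\mathcal X=[\![A,B,C]\!]=\sum_{f=1}^F a_f\circ b_f\circ c_f$ for a polyadic decomposition. The *rank* is the least possible $F$ with complex factors, and a decomposition attaining it is a CPD. The *real rank* is the least $F$ with real factors. A CPD is *essentially unique* if it is unique up to ordering and scaling.

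The *slab span* of $\mathcal X$ is the complex span of its frontal slabs $\mathcal X(:,:,k)$. It lies in the span of the matrices $a_fb_f^T$, and equals that span when $C$ has full column rank.

Throughout, $\jmath=\sqrt{-1}$, a bar denotes entrywise conjugation, $*$ is the entrywise product, and $e_i$ is a unit vector. Orthogonality refers to the bilinear form $x^Tx'$.

## III. Problem Formulation

A feeder is a connected simple graph of buses and lines, in which the source bus $0$ has a single line, leading to bus $1$. A *block* is a bridge or a maximal 2-connected subgraph. Its *head* is its bus nearest the source, and it *owns* its other buses. The *parent* of a block is the block that owns its head. An *end block* has no children. In a radial feeder the blocks are the lines, and the end blocks are the lines to the leaves.

All lines of a block $\beta$ carry the same nonempty set $\Phi_\beta\subseteq\{0,1,2\}$ of conductor labels, contained in the set of its parent. The *own phases* of $\beta$ are the pairs $(n,\phi)$ with $n$ owned by $\beta$ and $\phi\in\Phi_\beta$. Its *head phases* are the pairs with $n\ne0$ its head and $\phi\in\Phi_\beta$. Let $I\ge3$ be the total number of phases.

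For a line $e$, let $D_e$ map $x\in\mathbb C^I$ to its differences along the conductors of $e$, with $x=0$ at the source. Let $y_e$ be the complex symmetric admittance matrix of the line. Shunts are neglected. Let $\Omega$ be the diagonal matrix of nominal phasors $\exp(-2\pi\jmath\phi/3)$, and set

$$Y=\sum_e D_e^Ty_eD_e,\qquad H=H(y)=\bar\Omega Y\Omega,\qquad Z=H^{-1}.\tag{1}$$

Here $y\in\mathbb C^m$ lists the free entries of all $y_e$. We assume that their real and imaginary parts are algebraically independent over $\mathbb Q$. This holds almost surely under any absolutely continuous distribution.

Let $v,\theta$ be the deviations of the voltage magnitudes and angles from nominal, and let $p,q$ be the power injections. Linearizing $p-\jmath q=\bar V*Y(V-\Omega\mathbf 1)$ at no load gives

$$v+\jmath\theta=Z(p-\jmath q),\qquad v-\jmath\theta=\bar Z(p+\jmath q).\tag{2}$$

Let $\mathcal S$ be the space of complex $I\times4$ matrices $[v,\theta,p,q]$ satisfying (2). It has dimension $2I$, and each element is determined by its *power part* $[p,q]$. A *state tensor* is a nonzero $\mathcal X\in\mathbb R^{I\times4\times K}$ whose frontal slabs lie in $\mathcal S$. When each phasor is referred to its nominal angle, the five measurement types of [1] reduce to these four, to first order.

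The quantities $v,p,q$ are observed at all phases and times. The angle $\theta$ is observed at all times on a set $\mathcal P$ of phases, the PMU area. With $\mathcal W$ the corresponding mask, the estimator solves

$$\min_{A,B,C\ \text{complex}}\ \|\mathcal W*(\mathcal X-[\![A,B,C]\!])\|_F^2,\qquad F=\operatorname{rank}\mathcal X.\tag{3}$$

This is the problem of [1] with complex factors allowed. Its multi-area consensus form has the same solutions on a connected communication graph. The estimator knows neither the feeder nor the form of (2).

We call $\mathcal X$ *recoverable* if every solution of (3) yields $\mathcal X$. Equivalently, $\mathcal X$ is the unique complex completion of minimum rank.

## IV. Identifiability Conditions

### A. Modes and Modal Tensors

**Definition 1.** For each eigenpair $Za=\lambda a$, the matrix $a\,[\lambda,\ -\jmath\lambda,\ 1,\ \jmath]$ and its conjugate are called *modes*. A state tensor is *modal* if its slab span is spanned by modes. It is *fully excited* if its $2I$ injection time series are linearly independent.

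**Proposition 1.** *Up to scale there are $2I$ modes. They form a basis of $\mathcal S$ and are its only rank-one elements. Moreover:*

1. *A state tensor has a decomposition with $C$ of full column rank if and only if it is modal. Its CPD is then essentially unique and consists of conjugate pairs of modes.*
2. *The fully excited state tensors are exactly the modal tensors of rank $2I$.*
3. *No state tensor has a real decomposition with $C$ of full column rank.*

The proof is given in Appendix A.

An absolutely continuous $C$ with $F\le K$ has full column rank almost surely. In that range, therefore, the random tensors of [1], [2] are almost surely not state tensors, and modal tensors are their physical counterpart. A modal tensor of small rank describes injections that fill a small invariant subspace of $Z$. Loads with a joint density over $K\ge2I$ time steps are fully excited almost surely.

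### B. Main Result: Identifiability

**Definition 2.** An end block is *covered* if i) $\mathcal P$ contains two of its own phases, or ii) $\mathcal P$ contains one own phase and one head phase, and the block is multi-phase or is a single line.

**Theorem 1.** *Let $\mathcal X$ be a modal state tensor of rank $F$.*

1. *If $F<2I$, then $\mathcal X$ is recoverable if and only if $\mathcal P\neq\emptyset$.*
2. *If $F=2I$, then $\mathcal X$ is recoverable if and only if $|\mathcal P|\ge3$ and every end block is covered.*

*Proof:* See Appendix B.

**Remark 1.** The theorem makes no uniqueness assumption on the subtensors of individual areas. In part 1 the PMU area may be a single phase, and the topology is irrelevant, as in [1]. In part 2 the topology is decisive. The condition can be checked in linear time from the block decomposition.

**Remark 2.** The theorem concerns what low rank alone can infer. Under full excitation, an estimator that is told the form of (2) can regress $v$ on $(p,q)$, obtain $Z$, and dispense with PMUs, in the spirit of [9].

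## V. Stability and Limits

### A. Stability

**Proposition 2.** *Let $\mathcal X$ be modal, recoverable, and of rank $F$. For every $M>0$ there is a constant $c=c(\mathcal X,\mathcal P,M)$ such that every tensor $\hat{\mathcal X}$ of rank at most $F$ and norm at most $M$ satisfies*

$$\|\hat{\mathcal X}-\mathcal X\|_F\le c\,\|\mathcal W*(\hat{\mathcal X}-\mathcal X)\|_F .$$

This covers lightly loaded AC networks. If the injections are scaled by $\varepsilon$, the implicit function theorem gives an AC state tensor $\varepsilon\mathcal X+O(\varepsilon^2)$. Any rank-$F$ tensor of norm $O(\varepsilon)$ that fits its observed entries to $O(\varepsilon^2)$ then gives all angles to $O(\varepsilon^2)$.

### B. Real Factors and Non-Modal Loads

**Proposition 3.** *Let $\mathcal X$ be fully excited, and let every bus meet at most $d$ lines. The real rank of $\mathcal X$ is at least $2I+(I-6)/(4d-2)$. Setting all unobserved angles to zero gives a completion of real rank at most $2I+|\mathcal P|+2$.*

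Real rank minimization therefore needs $|\mathcal P|>(I-6)/(4d-2)-2$. On a single-phase chain this is about $I/6$ PMUs, whereas three suffice with complex factors.

**Proposition 4.** *Let the injections at time $k$ be $p_k-\jmath q_k=Sh_k$, where the $h_k$ span $\mathbb R^r$ and $4\le 4r\le I$. For almost every $S\in\mathbb C^{I\times r}$, the state tensor has rank $4r$ and is recoverable only if $\mathcal P$ contains every phase.*

Low rank caused by a few shared load profiles is thus not enough. Propositions 2–4 are proved in Appendix C.

## VI. Examples

Table I evaluates Theorem 1 under full excitation.

**Table I.** Placements with $|\mathcal P|\ge 3$ that give recovery

| Feeder | Condition on $\mathcal P$ |
|---|---|
| Single-phase chain | Contains the last two buses |
| Single-phase radial | Contains every leaf and the parent of every leaf |
| Three-phase radial | For each leaf, contains two phases there, or one there and one at its parent |
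| Same labels on all lines, 2-connected after deleting the source | Is not confined to bus 1 |

To see why the ends matter, take a single-phase leaf $i$ joined to its parent $l$ by the impedance $r+\jmath x$. The injections $p=x(e_i-e_l)$ and $q=-r(e_i-e_l)$ give $v=0$ and $\theta=(r^2+x^2)e_i$. This slab has rank two. It drops to rank one if $\theta_i$ is replaced by $0$, or if $\theta_l$ is replaced by $-(r^2+x^2)$. Unless both angles are measured, one of these false slabs can replace a mode in the decomposition.

## VII. Concluding Remarks and Future Research

This paper determined the PMU placements under which rank minimization recovers a linearized power flow tensor with independent temporal factors. The results favor complex factors and, under unrestricted loads, PMUs at the ends of the feeder. They concern global minimizers and generic admittances. Exact conditions for general non-modal tensors, including feeders with zero-injection buses, remain open, as does the exact real rank.

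## Appendix A: Proof of Proposition 1

We first prove three lemmas, which hold for every $I\ge1$.

All fields below lie between $\bar{\mathbb Q}$ and $\mathbb C$, and the default is $\bar{\mathbb Q}$. We write $\operatorname{td}(\cdot\mid\mathbb K)$ for transcendence degree over $\mathbb K$, and $[x]$ for the ratios of the entries of $x\ne0$. A vector $x$ in a subspace $\mathcal U$ defined over $\mathbb K$ is *generic* in $\mathcal U$ if $\operatorname{td}([x]\mid\mathbb K)=\dim\mathcal U-1$. Every homogeneous polynomial over $\mathbb K$ that vanishes at $x$ then vanishes on $\mathcal U$.

We have $\bar H=H'(\bar y)$, where $H'$ is (1) with $\Omega$ and $\bar\Omega$ exchanged. The lemmas apply equally to $H'$. The $2m$ entries of $(y,\bar y)$ are algebraically independent. Hence a rational function of $(y,y')$ over $\bar{\mathbb Q}$ that is nonzero somewhere is nonzero at $(y,\bar y)$.

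Let $\mathcal L$ be the set of lines. For $E\subseteq\mathcal L$, define

$$\mathcal R_E=\sum_{e\in E}\operatorname{range}D_e^T,\qquad \mathcal U_E=\{x:D_ex=0\ \ \forall e\notin E\},\qquad s(E)=\dim\mathcal R_E-\dim\mathcal U_E .$$

Put $E(u)=\{e:D_eu\ne0\}$, so that $u\in\mathcal U_{E(u)}$.

**Lemma 1.** *Let $E\neq\emptyset$.*

*(a) $s(E)\ge0$, and equality implies that $E$ is a union of blocks.*

*(b) Let $E$ be a union of blocks, and let $i$ be an own phase of $\beta$. If $\beta$ or an ancestor of $\beta$ lies in $E$, then $x_i$ is not identically zero on $\mathcal U_E$. If $\beta$ is an end block, then $e_i\in\mathcal U_E$ when $\beta\subseteq E$, and $e_i\perp\mathcal R_E$ otherwise.*

*(c) If $s(E)=0$ and $\mathcal U_E\subseteq\mathcal R_E$, then $E=\mathcal L$.*

*Proof:* (a) Since $\mathcal U_E=\mathcal R_{E^c}^\perp$ and $\mathcal R_{\mathcal L}=\mathbb C^I$, we have $s(E)=\dim(\mathcal R_E\cap\mathcal R_{E^c})$. If a block meets both $E$ and $E^c$, so does some cycle. Send a unit flow around it on one label. The injections of its part in $E$ form a nonzero vector of the intersection.

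(b) For $i=(n,\phi)$, let $g_i$ be the indicator of the phases with label $\phi$ whose every path to the source contains $n$. Then $D_eg_i=0$ for all $e$ outside the block owning $i$. So $g_i\in\mathcal U_E$ if that block lies in $E$, and $g_i\perp\mathcal R_E$ otherwise. The block $\beta$ and each of its ancestors own a phase $l$ with $g_l(i)=1$. In an end block, $g_i=e_i$.

(c) Otherwise there are a block and its parent, exactly one of which lies in $E$. Take an own phase $i$ and a head phase $l$ of the child with the same label. One of $g_i,g_l$ lies in $\mathcal U_E$, and the other is orthogonal to $\mathcal R_E$. This contradicts $g_i^Tg_l>0$. ∎

**Lemma 2.** *The linear map $\dot y\mapsto H(\dot y)u$ has image $\mathcal R_{E(u)}$. If $0\ne Hu\in\mathbb Ca$ and $\mathbb K$ contains $[a]$ and $[u]$, then $a\in\mathcal R_{E(u)}$ and*

$$\operatorname{td}(y\mid\mathbb K)\le m+1-\dim\mathcal R_{E(u)} .$$

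*Proof:* A symmetric matrix can send a given nonzero vector to any vector, which gives the image. The bound is the dimension of the subspace $\{\dot y:H(\dot y)u\in\mathbb Ca\}$, which is defined over $\mathbb K$ and contains $y$. ∎

**Lemma 3.** *Let $y$ be algebraically independent over $\mathbb K$. Then $H$ is invertible, its eigenvalues are simple, and each left or right eigenvector is generic in $\mathbb C^I$ over $\mathbb K$.*

*Proof:* $H$ is positive definite when all $y_e$ are identity matrices, so it is generically invertible. Let $a$ be an eigenvector and $E=E(a)$. Lemma 2 gives $\operatorname{td}([a]\mid\mathbb K)\ge\dim\mathcal R_E-1$. Hence $s(E)=0$ and $a$ is generic in $\mathcal U_E$. As $a\in\mathcal R_E$, Lemma 1(c) gives $E=\mathcal L$.

In particular, no eigenvector has a zero entry, so the eigenspaces are lines. Since $H^T=\Omega^2H\Omega^{-2}$, the matching left eigenvector is $\Omega^2a$. Genericity gives $a^T\Omega^2a\ne0$, which excludes a nontrivial Jordan block. ∎

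Applying Lemma 3 to $\bar H$ over $\overline{\mathbb Q(y)}$ shows that $Z$ and $\bar Z$ have no common eigenvector.

Call an $I\times4$ matrix *consistent* if it agrees, at the observed positions, with the element of $\mathcal S$ that has the same power part. For a matrix $ab^T$, put $\xi=b_3-\jmath b_4$, $\eta=b_3+\jmath b_4$, $u=\xi Za$, and $u'=\eta\bar Za$. By (2), it is consistent exactly when

$$u+u'=2b_1a,\qquad (u-u')_{\mathcal P}=2\jmath b_2\,a_{\mathcal P}.\tag{4}$$

If exactly one of $\xi,\eta$ is zero, then $a$ is an eigenvector of $Z$ or $\bar Z$ and has no zero entry. If also $\mathcal P\ne\emptyset$, then (4) fixes $b_1,b_2$, and $ab^T$ is a multiple of a mode.

*Proof of Proposition 1:* The modes satisfy (2). They form a basis of $\mathcal S$ because $Z$ has $I$ simple eigenvalues. A rank-one element of $\mathcal S$ has a nonzero power part and satisfies (4) with $\mathcal P$ equal to all phases. If $\xi\eta\ne0$, then $a$ would be a common eigenvector. So the element is a multiple of a mode.

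If $C$ has full column rank, the matrices $a_fb_f^T$ span the slab span and lie in $\mathcal S$, so $\mathcal X$ is modal. Conversely, let $F$ modes form a basis of the slab span. They give a decomposition with $\operatorname{rank}C=F$, and none is shorter. In any decomposition of length $F$, the rank-one matrices form a basis of the slab span, so they are the same modes. These come in conjugate pairs because $\mathcal X$ is real.

Full excitation means that the slab span is $\mathcal S$, which gives part 2. No mode is a multiple of a real matrix, which gives part 3. ∎

## Appendix B: Proof of Theorem 1

### A. Reduction

A *mixed triple* consists of nonzero vectors $a,u,u'$ with

$$u\in\mathbb CZa,\qquad u'\in\mathbb C\bar Za,\qquad u+u'\in\mathbb Ca .$$

It is a *ghost* if also $u_{\mathcal P},u'_{\mathcal P}\in\mathbb Ca_{\mathcal P}$. By (4), every consistent rank-one matrix with $\xi\eta\ne0$ gives a ghost, and every ghost gives such a matrix. We write $E=E(u)$ and $E'=E(u')$.

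Let $\hat{\mathcal X}$ be a completion with at most $F$ terms. The power parts of the slabs are observed and span a space of dimension $F$. So $\hat C$ has rank $F$, and the matrices $\hat a_f\hat b_f^T$ have independent power parts. Each of them is a combination of slabs of $\hat{\mathcal X}$ and is therefore consistent. If $\mathcal P\ne\emptyset$ and none of them gives a ghost, they are all multiples of modes. The slabs of $\hat{\mathcal X}$ then lie in $\mathcal S$, and $\hat{\mathcal X}=\mathcal X$.

Conversely, suppose that $F=2I$ and a ghost exists, with matrix $G\notin\mathcal S$. Choose $2I-1$ modes whose power parts form a basis together with that of $G$. Expanding the power data in this basis gives a tensor with $2I$ terms and consistent slabs, hence a completion. Its slab span contains $G$, so it differs from $\mathcal X$.

### B. Proof of Part 1

If $\mathcal P=\emptyset$, the angle row of $B$ can be changed freely, so recovery fails. Let $\mathcal P\ne\emptyset$. Some conjugate pair of modes is absent from $\mathcal X$. So there is a left eigenvector $w$, with $w^TH=\lambda w^T$, such that $w^T(p-\jmath q)=\bar w^T(p+\jmath q)=0$ on the slab span. By the reduction, it suffices to exclude a mixed triple with

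$$w^Ta=\bar w^Ta=0.$$

Suppose one exists. Scale it so that some entry of $a$ is $1$, $u=Za$, and $u'=\gamma a-Za$. Let $\mathbb K=\overline{\mathbb Q(y)}$, and take $w\in\mathbb K^I$. By Lemma 3, no nonzero rational vector is orthogonal to $w$.

*Step 1: $u$ is generic in $w^\perp$ over $\mathbb K$.* Lemma 2 for $\bar H$ gives $\operatorname{td}(a,\gamma\mid\mathbb K)\ge\dim\mathcal R_{E'}-1$. But $a$ lies in the hyperplane $\mathcal R_{E'}\cap w^\perp$ of $\mathcal R_{E'}$. Hence $a$ is generic in that hyperplane, and $\gamma$ is transcendental over $\mathbb K(a)$.

From $\gamma a-Za\in\mathcal U_{E'}$ we then get $a\in\mathcal U_{E'}$. So the rational subspace $\mathcal R_{E'}\cap\mathcal U_{E'}$ contains the hyperplane. The hyperplane is nonzero and orthogonal to $w$, so it is not rational. Therefore $\mathcal R_{E'}\subseteq\mathcal U_{E'}$, and Lemma 1(a),(c) give $E'=\mathcal L$. Thus $a$, and with it $u=Za$, is generic in $w^\perp$. No row of any $D_e$ is parallel to $w$, so $E=\mathcal L$.

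*Step 2: a first-order identity.* Let $\mathbb L=\overline{\mathbb Q(\bar y)}(a)$. Since $\bar w^Ta=0$, we have $\operatorname{td}(y\mid\mathbb L)\ge m-I+2$. As $\partial$ ranges over the derivations of $\mathbb C$ that vanish on $\mathbb L$, the vectors $\partial y$ form a space of dimension $\operatorname{td}(y\mid\mathbb L)$.

Each such $\partial$ kills $a$ and $\bar Za$, so $\partial u\in\operatorname{span}\{a,\bar Za\}=\operatorname{span}\{a,u\}$. Differentiating $Hu=a$ shows that $\dot y=\partial y$ satisfies

$$H(\dot y)u\in\operatorname{span}\{Hu,H^2u\}.\tag{5}$$

By Lemma 2, the solutions of (5) form a space of dimension at most $m-I+2$. Hence every solution is some $\partial y$.

Let $T=(\lambda-H)^{-1}H$, an operator on $w^\perp$. Differentiate $w^T(\lambda-H)=0$ and multiply by $Tu$. Using $w^TTu=0$ and $(\partial w)^Ta=\partial(w^Ta)=0$, we get $w^TH(\dot y)Tu=0$ for every solution of (5). Consequently, the linear map

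$$(\dot y,t)\mapsto\big(H(\dot y)u-tH^2u,\ \ w^TH(\dot y)Tu\big)\in\mathbb C^{I}\times\mathbb C\tag{6}$$

is not onto. Its maximal minors are homogeneous polynomials in $u$ over $\mathbb K$. By Step 1, it is not onto for any $u\in w^\perp$.

*Step 3: a vector for which (6) is onto.* Let $i$ be a phase of bus 1, and let $\mathcal O=\{u\in w^\perp:u_i=0\}$. This space has dimension $I-2\ge1$ and contains no eigenvector of $H$. On $w^\perp$, the operators $T$ and $H$ have the same eigenvectors, so $\mathcal O$ is invariant under neither. Since $w$ is generic and $I\ge3$, the only rational vectors orthogonal to $\mathcal O$ are multiples of $e_i$.

We can therefore choose $u\in\mathcal O$ with $(Hu)_i\ne0$ and $(Tu)_i\ne0$, such that no row of any $D_e$ other than $\pm e_i^T$ vanishes on $u$.

If the source line is multi-phase, then $E(u)=\mathcal L$. If it is single-phase, then $\mathcal R_{E(u)}=\mathbf 1^\perp$ and $\mathbf 1^TH^2u=y_{01}(Hu)_i\ne0$. In both cases the first component of (6) is onto. Finally, a diagonal entry of the source line gives $H(\dot y)=e_ie_i^T$, and (6) sends this $(\dot y,0)$ to $(0,w_i(Tu)_i)\ne0$. So (6) is onto, a contradiction. ∎

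### C. Classification of Mixed Triples

When $u+u'\ne0$, scale $a$ so that $a=u+u'$. Let $\mathcal V$ be the smallest algebraic cone over $\bar{\mathbb Q}$ containing $(u,u')$. By Lemma 2, it lies in

$$\mathcal N=\{(x,x')\in\mathcal U_E\times\mathcal U_{E'}:\ x+x'\in\mathcal R_E\cap\mathcal R_{E'}\}.$$

**Lemma 4.** *Every mixed triple has one of the following types.*

- *Type I: $u'=-u$, $E$ is a union of blocks, and $([a],[u])$ is a generic point of $\mathbb P\mathcal R_E\times\mathbb P\mathcal U_E$.*
- *Type II: $a=u+u'$ and $\dim\mathcal V\ge2I-1$.*
- *Type III: $a=u+u'$, the sets $E,E'$ are unions of blocks and are not both $\mathcal L$, and $\mathcal V=\mathcal N$ is a hyperplane of $\mathcal U_E\times\mathcal U_{E'}$.*

*Proof:* Applying Lemma 2 to both $y$ and $\bar y$ gives

$$\operatorname{td}([a],[u],[u'])\ge\dim\mathcal R_E+\dim\mathcal R_{E'}-2 .$$

If $u'=-u$, the left side is at most $\dim\mathcal R_E+\dim\mathcal U_E-2$. Equality must hold, which gives Type I.

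Otherwise $\dim\mathcal V\ge\dim\mathcal R_E+\dim\mathcal R_{E'}-1$, so $\mathcal V$ has codimension at most $1-s(E)-s(E')$ in $\mathcal U_E\times\mathcal U_{E'}$. If $\mathcal N$ is a proper subspace, this gives Type III. If not, assume $s(E')=0$ by symmetry. Then $\mathcal U_{E'}\subseteq\mathcal R_E\cap\mathcal R_{E'}$, and Lemma 1(c) shows that all three spaces equal $\mathbb C^I$. This gives Type II. ∎

For an end block $\beta$, the space $\mathcal U_\beta$ consists of the vectors supported on its own phases. If its head is not the source, $\mathcal R_\beta$ consists of the vectors on its own and head phases that sum to zero on each label.

### D. Proof of Part 2: Sufficiency

Assume the placement condition, and suppose that a ghost exists. For $i\in\mathcal P$, note that $a_i=0$ forces $u_i=u_i'=0$.

*Type I.* Take an end block $\beta$ that equals or descends from a block of $E$, and an own phase $i\in\mathcal P$ of $\beta$. By Lemma 1(b), $u_i\ne0$. Hence $a_i\ne0$, so $\beta\subseteq E$ and $e_i\in\mathcal U_E$.

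Let $l\in\mathcal P$ be a second own or head phase of $\beta$. The form $u_ia_l-u_la_i$ vanishes at the ghost, and so on all of $\mathcal R_E\times\mathcal U_E$. Taking $u=e_i$ shows that the $l$th entry vanishes on $\mathcal R_E$. This is false, because a conductor of $\beta$ ends at $l$.

*Type II.* The pairs $(x,x')$ with $x_{\mathcal P},x'_{\mathcal P}$ linearly dependent form a cone of codimension $|\mathcal P|-1\ge2$. It contains $\mathcal V$, which is impossible.

*Type III.* By symmetry, let $E\ne\mathcal L$. By Lemma 1(c), the hyperplane $\mathcal N$ does not contain $\mathcal U_E\times0$. It therefore projects onto $\mathcal U_{E'}$, and $u'$ is generic in $\mathcal U_{E'}$.

Take an end block $\beta$ that equals or descends from a block of $E'$, and an own phase $i\in\mathcal P$. As before, $u'_i\ne0$ and $a_i\ne0$, so $\beta\subseteq E\cap E'$. Thus $(e_i,-e_i)\in\mathcal N$.

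For $l\in\mathcal P\setminus\{i\}$, the form $x_ix'_l-x_lx'_i$ vanishes on $\mathcal V=\mathcal N$. Its derivative along $(e_i,-e_i)$ is $x_l+x'_l$. Hence $a_l=0$, and

$$u_l=u'_l=0\quad\text{for all } l\in\mathcal P\setminus\{i\}.\tag{7}$$

By (7) and Lemma 1(b), no phase of $\mathcal P\setminus\{i\}$ is owned by a block of $E'$ or by a descendant of one. Every end block owns a phase of $\mathcal P$, so $E'$ can contain only $\beta$ and its ancestors. Moreover, $\beta$ must be covered as in ii). Its measured head phase is owned by its parent, which excludes the ancestors. So $E'=\beta\ne\mathcal L$.

It follows that $u$ is generic in $\mathcal U_E$, and the same argument gives $E=\beta$. The codimension of $\mathcal N$ is now $|\Phi_\beta|$, so $\beta$ is single-phase. The nonzero vector $a$ is supported on the own phases and sums to zero, so $\beta$ is not a single line. This contradicts ii). ∎

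### E. Proof of Part 2: Necessity

By the reduction, it suffices to construct a ghost. For an end block $\beta$, let $H_\beta$ be the principal submatrix of $H$ on its own phases. It is invertible for the same reason as $H$.

*Case 1: $\beta$ has no measured own phase, or has exactly one and no measured head phase.* Choose $u\ne0$ and $t\ne0$ with $H_\beta u=t\bar H_\beta u$, and extend $u$ by zero. The vector $Hu-t\bar Hu\in\mathcal R_\beta$ vanishes on the own phases, so it is zero. With $a=Hu$, the triple $(a,u,-u)$ is mixed of Type I, and $E=\beta$.

If no own phase is measured, then $u_{\mathcal P}=0$. Otherwise $u_{\mathcal P}$ and $a_{\mathcal P}$ are supported on the measured own phase $i$, and $a_i\ne0$ by genericity. Either way, the triple is a ghost.

*Case 2: $\beta$ is single-phase, owns $n\ge2$ buses, and has exactly one measured own phase $i$.* Consider

$$\xi H_\beta^{-1}a+\eta\bar H_\beta^{-1}a=\gamma a,\qquad a\in\mathbf 1^\perp\subset\mathbb C^n .$$

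These are $n$ hyperplane sections of the $n$-dimensional Segre variety $\mathbb P^{n-2}\times\mathbb P^2$, so they have a common point. Extend $a$ by zero. Because it sums to zero, $Za$ and $\bar Za$ are the extensions by zero of $H_\beta^{-1}a$ and $\bar H_\beta^{-1}a$. Eigenvectors have no zero entries, so $\xi\eta\ne0$.

We obtain a mixed triple supported on the own phases. All three vectors vanish at the head, which excludes Types I and II. So $E=E'=\beta$, the pair $(u,u')$ is generic in $\mathcal N$, and $a_i\ne0$. The triple is a ghost.

*Case 3: all end blocks are covered, but $|\mathcal P|<3$.* Then $\mathcal P=\{i,l\}$, with $i$ owned by an end block. A ghost is given by any solution with $\eta\ne0$ of

$$(Z+\eta Z')a=\gamma a,\qquad (Z'a)_{\mathcal P}=\kappa\,a_{\mathcal P},\qquad a_i=1,\tag{8}$$

at $Z'=\bar Z$. This system has $I+3$ equations in the $I+3$ unknowns $(a,\eta,\gamma,\kappa)$. We first solve it at a limiting pair $(Z,Z')$.

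The bus of $i$ is not a cut vertex, so it is a leaf of some spanning tree. With the other admittances set to zero,

$$Z=\bar\Omega\Big(\sum_e G_e\,y_e^{-1}G_e^T\Big)\Omega ,$$

where the columns of $G_e$ indicate the phases downstream of each conductor of the tree line $e$. Let $Z_1$ be this matrix for generic tree admittances. The formula shows three things:

- $Z_1(l,i)\ne0$, because the source line contributes to it.
- Deleting row and column $i$ gives the matrix of a generic radial feeder without phase $i$.
- $e_ie_i^T$ is a limit of matrices $H'(y')^{-1}$.

The $(l,i)$ entry of $\operatorname{adj}(\gamma-Z_1)$ has leading term $Z_1(l,i)\gamma^{I-2}$, so it has a root $\gamma_0$. At an eigenvalue, the adjugate has no zero entry by Lemma 3. Hence $x=(\gamma_0-Z_1)^{-1}e_i$ exists, and $x_l=0$. Also $x_i\ne0$, since otherwise $x$ would give an eigenvector of the reduced feeder with a zero entry.

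At $(Z,Z')=(Z_1,e_ie_i^T)$, system (8) reads $\kappa=a_i=1$, $a_l=0$, and $(\gamma-Z_1)a=\eta e_i$. It has an isolated solution with $\gamma=\gamma_0$ and $\eta=1/x_i$.

An isolated zero of a square holomorphic system persists under small perturbations. So the set of $(y,y')$ for which (8), with $Z=H(y)^{-1}$ and $Z'=H'(y')^{-1}$, has a solution with $\eta\ne0$ has nonempty interior. By Chevalley's theorem this set is constructible over $\bar{\mathbb Q}$. It therefore contains every algebraically independent point, including $(y,\bar y)$. ∎

## Appendix C: Proofs of Propositions 2–4

*Proof of Proposition 2:* Let $\Psi$ be a linear map whose kernel consists of the matrices that agree, at the observed positions, with an element of the slab span of $\mathcal X$. By Appendix B, every rank-one matrix in $\ker\Psi$ with nonzero power part is a multiple of a mode of $\mathcal X$.

We first show that a tangent vector $\dot ab^T+a\dot b^T\in\ker\Psi$ at such a mode is a multiple of $ab^T$. By conjugation, assume $Za=\lambda a$. On the tangent vector, $p+\jmath q=\dot\eta a$ for a scalar $\dot\eta$, and $v-\jmath\theta\in\mathbb Ca$.

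If $F<2I$, then $\dot\eta\,\bar w^Ta=0$, with $w$ as in Appendix B. Lemma 3 over $\overline{\mathbb Q(y)}$ gives $\bar w^Ta\ne0$, so $\dot\eta=0$.

If $F=2I$, consistency gives $\dot\eta(\bar Za)_{\mathcal P}\in\mathbb Ca_{\mathcal P}$. The space $\mathcal R_{E(\bar Za)}$ contains the generic vector $a$, so it is $\mathbb C^I$. By Lemma 2, $\bar Za$ is generic over $\overline{\mathbb Q(y)}$. As $|\mathcal P|\ge3$, again $\dot\eta=0$.

Consistency of $v$ now gives $(Z-\lambda)\dot a\in\mathbb Ca$, so $\dot a\in\mathbb Ca$ because $\lambda$ is simple. The claim follows from (4). Thus $\Psi$ is an immersion on the rank-one matrices near the mode once their scale is fixed by a linear normalization. For any two such matrices,

$$\|G-G'\|=O(\|\Psi(G-G')\|).\tag{9}$$

Suppose the proposition fails along a sequence $\hat{\mathcal X}$ with misfits $\delta$. These are positive by recoverability, and $\delta\to0$ by boundedness. Fix $F$ time steps with independent power data. Eventually their slabs form a basis of the slab span of $\hat{\mathcal X}$, which is also spanned by its $F$ rank-one matrices. Uniformly for $G$ in this span, $\|G\|$ is at most a constant times the norm of its power part, and $\|\Psi G\|=O(\delta\|G\|)$.

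Along a subsequence, the normalized rank-one matrices therefore converge to modes of $\mathcal X$. Two of them cannot share a limit, since (9) would give $\|G-G'\|=O(\delta\|G-G'\|)$. By (9), each is within $O(\delta)$ of its limit. The observed power data then determine the temporal factors to $O(\delta)$. So $\|\hat{\mathcal X}-\mathcal X\|_F=O(\delta)$, a contradiction. ∎

*Proof of Proposition 3:* Take a real decomposition with $F$ terms. The real-linear map $[v,\theta,p,q]\mapsto v+\jmath\theta-Z(p-\jmath q)$ vanishes on a $2I$-dimensional subspace of the real span of the $a_fb_f^T$. Their images, which have the form $(\sigma_f-\xi_fZ)a_f$, thus span at most $F-2I$ dimensions.

By full excitation, the $a_f$ with $\xi_f\ne0$ contain a basis $A_0$ of $\mathbb R^I$. Hence $Z=Z_0+\Delta$, where $A_0^{-1}Z_0A_0$ is diagonal and $\operatorname{rank}\Delta\le F-2I$. Since $A_0$ is real, $Z_0$ commutes with $\bar Z_0$. So $[Z,\bar Z]=[\Delta,\bar Z]+[Z_0,\bar\Delta]$, and

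$$\operatorname{rank}[H,\bar H]=\operatorname{rank}[Z,\bar Z]\le4(F-2I).$$

For each label, take a spanning tree of its phases rooted at bus 1. Repeatedly remove a minimal subtree of descendants with at least three vertices. Each has at most $2d-1$ vertices, and at most two vertices per label remain. This gives at least $(I-6)/(2d-1)$ disjoint paths of two conductors.

Let $y$ have diagonal entry $1$ on the first conductor of each path, let $y'$ have diagonal entry $1$ on the second, and set all other entries to zero. Each path contributes $2$ to the rank of $[H(y),H'(y')]$. The generic rank is no smaller, which proves the lower bound.

For the completion, note that $v=(\Re Z)p+(\Im Z)q$. Both matrices have simple eigenvalues, as is seen by letting $y'\to\infty$ in $H(y)^{-1}\pm H'(y')^{-1}$. Each is therefore similar over $\mathbb R$ to a companion matrix, and a real rank-one change gives it distinct real eigenvalues.

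The resulting eigenvectors and the rank-one correction represent $[(\Re Z)p,0,p,0]$ with $I+1$ real terms. The same holds for $[(\Im Z)q,0,0,q]$. Each measured angle series needs one more term. ∎

*Proof of Proposition 4:* The phase-mode unfolding has the same rank as $[S,ZS,\bar S,\bar Z\bar S]$. Treat $\bar S$ and $\bar y$ as independent variables $S'$ and $y'$. Take $y'=y$ with all $y_e$ diagonal, so that $H'=H$. By Lemma 3 on each label, and by scaling the labels separately, $Z$ can be given simple eigenvalues. It then has a cyclic vector $g$.

Let $S$ and $S'$ have the columns $Z^{4t}g$ and $Z^{4t+2}g$, for $0\le t<r$. The rank is then $4r$. Hence it is $4r$ at $(y,\bar y)$ for almost every $S$.

Every $I\times4\times K$ tensor whose time series lie in the span of the $r$ profiles has rank at most $4r$. So $\operatorname{rank}\mathcal X=4r$, and adding a profile to an unobserved angle series gives another completion of no larger rank. ∎

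## References

[1] Y. Liu, A. S. Zamzam, and A. Bernstein, "Multi-area distribution system state estimation via distributed tensor completion," arXiv:2203.00260, 2022.

[2] A. S. Zamzam, Y. Liu, and A. Bernstein, "Model-free state estimation using low-rank canonical polyadic decomposition," arXiv:2004.05741, 2020.

[3] C. I. Kanatsoulis, X. Fu, N. D. Sidiropoulos, and M. Akçakaya, "Tensor completion from regular sub-Nyquist samples," arXiv:1903.00435, 2019.

[4] M. Sørensen and L. De Lathauwer, "Fiber sampling approach to canonical polyadic decomposition and application to tensor completion," *SIAM J. Matrix Anal. Appl.*, 2019.

[5] M. Ashraphijuo and X. Wang, "Fundamental conditions for low-CP-rank tensor completion," arXiv:1703.10740, 2017.

[6] H. Hamaguchi and S. Tanigawa, "Sample complexity of low-rank tensor recovery from uniformly random entries," arXiv:2408.03504, 2024.

[7] J. Comden, M. Colombino, A. Bernstein, and Z. Liu, "Sample complexity of power system state estimation using matrix completion," arXiv:1905.01789, 2019.

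[8] A. While, A. Aswani, C. Chen, and W. N. Caballero, "Physics-informed tensor completion with application to distribution system state estimation," arXiv:2607.02688, 2026.

[9] S. Talkington and S. Grijalva, "Phase retrieval via model-free power flow Jacobian recovery," arXiv:2305.09661, 2023.

[10] T. Jiang and N. D. Sidiropoulos, "Kruskal's permutation lemma and the identification of CANDECOMP/PARAFAC and bilinear models with constant modulus constraints," *IEEE Trans. Signal Process.*, 2004.

[11] R. Ramakrishna and A. Scaglione, "Grid-graph signal processing (Grid-GSP): A graph signal processing framework for the power grid," *IEEE Trans. Signal Process.*, 2021.

[12] C. Poignard, T. Pereira, and J. P. Pade, "Spectra of Laplacian matrices of weighted graphs: Structural genericity properties," *SIAM J. Appl. Math.*, 2018.

[13] V. Strassen, "Rank and optimal computation of generic tensors," *Linear Algebra Appl.*, 1983.
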